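# Exponentially many active sets in the augmented Lagrangian method for linear programmes with two equality constraints

Claude

*Autonomous unpublished manuscript*

The augmented Lagrangian method is considered for linear programmes with $n$ nonnegative variables and a fixed number $m$ of equality constraints. We count the different active sets (supports) of its exact iterates. For $m=1$, the worst-case count is $\Theta(n^2)$. For $m=2$, we construct problems of polynomial encoding length on which the method, started at a specified vertex, passes through at least $2^{(n-3)/6}$ active sets whenever its parameters are at most 1 and have a divergent sum. For $m=3$, exponential growth also occurs from the zero starting point. For $m=4$ and parameter 1, it is NP-hard to approximate the solution that the method reaches from a given starting point. Large numbers are necessary: for fixed $m$ and an integer matrix and cost vector, the count is polynomial in $n$ and the largest entry.

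Keywords: Linear programming problem; Augmented Lagrangian; Active set; Lower bound; NP-hardness

## 1. Introduction

For linear programming (LP) problems with many variables and few equations, Evtushenko, Golikov and Mollaverdy [1] studied two uses of one piecewise quadratic dual function. If its parameter $\beta$ exceeds a threshold $\beta_*$, one maximization gives the projection of a point onto the solution set. If $\beta>0$ is arbitrary, repeated maximization gives some solution after finitely many iterations. Exactness of quadratic regularization goes back to ref. [2], and a general formula for the threshold on polytopes is given in ref. [3]. The iterative process is the proximal point method [4].

The number of iterations can be inflated just by decreasing $\beta$. A more informative measure is the number $N$ of different active sets. The active set determines the generalized Hessian, and consecutive iterations with the same active set can be skipped by one ratio test. For fixed $m$, the feasible set has $O(n^m)$ vertices, and the single maximization has only $O(n^{m+1})$ active sets as $\beta$ varies. One might therefore hope to strengthen the finite termination theorem [1, Theorem 3.1] to a polynomial bound on $N$.

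In this paper, we show that this is possible only for $m=1$, where the worst case is $\Theta(n^2)$ (Theorem 3.1). For $m=2$, a suitable starting vertex, and any parameters $\beta_k\le1$ with a divergent sum, $N$ can be exponential in $n$ (Theorem 5.2). For $m=4$, approximating the point at which the process stops is NP-hard (Theorem 6.1). All results concern exact iterations. The examples have polynomial encoding length but contain exponentially large numbers, which is unavoidable (Theorem 2.2).

Exponential lower bounds are known for the gravitational method [5, 6] and for regularization paths [7]. The usual source of such bounds is a deformed cube with exponentially many vertices, which is unavailable when $m$ is fixed. For the simplex, the path of a single projection has linearly many pieces [8]. We know of no earlier superpolynomial lower bound on $N$ for fixed $m$.

## 2. Active sets of the iterative process

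We study the problem

$$\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge0_n\},\tag{P}$$

where $A\in\mathbb R^{m\times n}$ and the solution set $X_*$ is nonempty. Superscripts denote components of vectors. The process of ref. [1], with the parameter $\beta_k>0$ allowed to vary, is

$$
\begin{aligned}
p_{k+1}&\in\arg\max_{p\in\mathbb R^m}\Big\{b^\top p-\tfrac12\|(x_k+A^\top p-\beta_kc)_+\|^2\Big\},\\
x_{k+1}&=(x_k+A^\top p_{k+1}-\beta_kc)_+ .
\end{aligned}\tag{1}
$$

The maximizer satisfies $Ax_{k+1}=b$. By the Kuhn–Tucker conditions, $x_{k+1}$ is therefore the Euclidean projection of $x_k-\beta_kc$ onto $X$.

We call $S_k=\{i:x_k^i>0\}$ the *active set*. It lists the columns that enter the generalized Hessian at $p_k$. Let $N$ be the number of different sets among $S_1,S_2,\dots$. For fixed $x_0$, the set $S_1$ is determined by the signs of $n$ affine functions of $(p_1,\beta_0)\in\mathbb R^{m+1}$. This gives the bound $O(n^{m+1})$ mentioned above.

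Let $x_k\in X$. The cone of feasible directions at $x_k$ is
$$C_k=\{v:Av=0_m,\ v^i\ge0\text{ for }i\notin S_k\}.$$
Let $v_k$ be the projection of $-c$ onto $C_k$. It depends only on $S_k$, and it is the unique least-norm element of $-c-C_k^\circ$, where $C_k^\circ$ is the polar cone.

Put $d_k=(x_{k+1}-x_k)/\beta_k$. The projection property gives $-c-d_k\in C_{k+1}^\circ$. Hence $\|v_{k+1}\|\le\|d_k\|$, with equality only if $d_k=v_{k+1}$. Since $-d_k\in C_{k+1}$ and $d_k\in C_k$, we also have
$$\|d_k\|^2\le-c^\top d_k\le v_k^\top d_k.$$
Hence $\|d_k\|\le\|v_k\|$, with equality only if $d_k=v_k$. We have obtained the following form of the known monotonicity of proximal steps (cf. ref. [9]).

**Lemma 2.1.** *Let $1\le k<l$. If $\|v_k\|=\|v_l\|$, in particular if $S_k=S_l$, then $d_k=\dots=d_{l-1}=v_k$.*

Thus the iterates move along a straight line while the active set is unchanged, and an active set never returns after it has been left.

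**Theorem 2.2.** *If $A$ and $c$ have integer entries of absolute value at most $\Delta\ge1$, then for all $b$, $x_0$ and $\beta_k>0$,*
$$N\le3\big((n\Delta^2)^{2m+1}+1\big).$$

*Proof.* Let $J=S_k\cup\{i:v_k^i>0\}$. Then $\|v_k\|$ is the distance from $c_J$ to the row space of $A_J$. Its square is a ratio of two integer Gram determinants. By Hadamard's inequality, they are at most $(n\Delta^2)^{m+1}$ and $(n\Delta^2)^m$. So $\|v_k\|$ takes at most $(n\Delta^2)^{2m+1}+1$ values. By Lemma 2.1, iterates with the same value lie on one line. The nonnegative points of a line have at most three different supports. $\square$

## 3. Problems with one equality constraint

**Theorem 3.1.** *If $m=1$, then $N\le(n+1)^2$ for all $x_0$ and $\beta_k>0$. For every $K\ge1$, there is a problem with $m=1$, $n=3K+1$, and a starting point for which $\beta_k\equiv1$ gives $N>K^2$.*

*Proof.* Let $A=(a_1,\dots,a_n)$ and put $r_i=c^i/a_i$ when $a_i>0$. Let $Z_k$ be the set of indices $i$ such that $x_l^i=0$ for some $1\le l\le k$. Call a maximal interval of indices $k$ with the same $Z_k=Z$ an epoch. We show that an index which enters the active set within an epoch does not leave it in that epoch. An epoch then has at most $2|Z|+1$ active sets, and summation over $|Z|=0,\dots,n$ gives the upper bound.

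Suppose that $j$ enters at the step $k\to k+1$. Then $a_j\ne0$, because solvability of (P) gives $c^j\ge0$ for a zero column. Changing the sign of the equation if necessary, assume that $a_j>0$. For $a_i>0$,
$$x_{l+1}^i/a_i=(x_l^i/a_i+p_{l+1}-\beta_lr_i)_+ .$$
If $i\in Z$ and $r_i\ge r_j$, we compare the recursions for $i$ and $j$ from a moment when $x^i$ vanished. This gives $x_k^i/a_i\le x_k^j/a_j=0$. Consequently, with $u=p_{k+1}/\beta_k$,

$$u>r_j,\qquad x_k^i=0\ \text{ for all } i\in Z \text{ with } a_i>0,\ r_i>u.\tag{2}$$

In any step satisfying (2), we have $d_k^i=(a_iu-c^i)_+$ for all $i\in Z$ with $a_i>0$. In particular, $d_k^j>0$.

Let the next step lie in the same epoch, and suppose that $u'=p_{k+2}/\beta_{k+1}<u$. We compare the two steps.

- If $i\notin Z$, then $d_k^i=a_iu-c^i$ and $d_{k+1}^i=a_iu'-c^i$.
- If $i\in Z$ and $a_i>0$, then $d_{k+1}^i\le(a_iu'-c^i)_+\le d_k^i$. The last inequality is strict for $i=j$.
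- If $a_i<0$ and $x_{k+1}^i>0$, then $d_k^i=a_iu-c^i\le a_iu'-c^i\le d_{k+1}^i$.
- If $a_i<0$ and $x_{k+1}^i=0$, then $d_k^i\le0\le d_{k+1}^i$.

Thus $Ad_{k+1}<Ad_k$, although both are zero. Therefore $u'\ge u$, and the next step satisfies (2) as well. By induction, $x^j$ increases until the epoch ends.

For the lower bound, put $\tau_j=5K(K-j+1)$ for $j=1,\dots,K$. Define $\bar p_k=1/(2j)$ if $\tau_j<k\le\tau_j+2j$, and $\bar p_k=0$ for all other $k\ge1$. Take the following variables, each described by its coefficient in $A$, its cost and its starting value:

- one variable with data $(1,0,1)$;
- for each $j$, a variable with data $\big(-1,\,1,\,\sum_{k\le\tau_j}(1+\bar p_k)\big)$;
- for each $j$, a variable with data $\big(1,\,1,\,\sum_{k\le\tau_j+2j}(1-\bar p_k)\big)$.

Set $b=Ax_0$. Then $p_k=\bar p_k$. Indeed, with these multipliers the $j$th pair of variables vanishes at the iterations $\tau_j$ and $\tau_j+2j$. The increment of $Ax$ is $2j\bar p_k-1=0$ for $\tau_j<k\le\tau_j+2j$, and the increments cancel in pairs at all other steps.

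Now add $K$ variables with data $(\theta,\theta/D_i,0)$, where $D_i=2K+2i$ and $\theta>0$. Their values divided by $\theta$ satisfy
$$y_k^i=(y_{k-1}^i+p_k-1/D_i)_+,$$
and they contribute $\theta^2\sum_iy_k^i$ to $Ax_k$. Because of the first variable, the left side of the equation for $p_k$ is strictly increasing near its root. Induction on $k$ gives $p_k\to\bar p_k$ as $\theta\to0$.

In the limit, at $k=\tau_j+D_i$ we have $y_{k-1}^i=1/D_i$ and $y_k^i=y_{k+1}^i=0$. For small $\theta$, it follows that $d_{k-1}\ne d_k$, and so $S_{k-1}\ne S_{k+1}$ by Lemma 2.1. These $K^2$ values of $k$ are at least two apart. Since active sets do not return, $N>K^2$. $\square$

## 4. Iterative process with separated scales

We next show that a suitable scaling of the variables makes process (1) follow a path that can be computed one component at a time. Separated weights of this kind also underlie the layered least squares steps of Vavasis and Ye [10].

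From now on, components are numbered $0,\dots,n-1$. Let
$$\Xi=\Big\{\xi\ge0_n:\sum_ia_i\xi^i=b\Big\}$$
be nonempty, with rational $a_i,b\in\mathbb R^m$, and let $f\in\{-1,0,1\}^n$. For $0<\varepsilon\le1$, consider problem (P) with columns $\varepsilon^{-i}a_i$ and costs $c^i=\varepsilon^if^i$. In the variables $\xi^i=\varepsilon^{-i}x^i$, the process becomes

$$\xi_{k+1}=\arg\min_{\xi\in\Xi}\sum_i\varepsilon^{2i}(\xi^i-\xi_k^i+\beta_kf^i)^2.\tag{3}$$

A nonzero vector with minimal support in the kernel of $[a_0,\dots,a_{n-1}]$ is called elementary. Every kernel vector has a *conformal decomposition*: it is a sum of at most $n$ elementary vectors whose nonzero components have the same signs as its own [11]. Let $\chi\ge1$ bound the absolute ratios of nonzero components within every elementary vector, and put $V=(1+\chi)^n$. By Cramer's rule, such an integer $\chi$ can be computed in polynomial time.

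For $\xi\in\Xi$, consider the points of $\Xi$ that agree with $\xi$ in the components $j<i$. Their $i$th components fill an interval with ends $L_i(\xi)\le U_i(\xi)$. The ends are piecewise linear functions of $\xi^0,\dots,\xi^{i-1}$, except that $U_i$ may be identically $+\infty$. For $\xi,\eta\in\Xi$,

$$|L_i(\xi)-L_i(\eta)|\le\chi\sum_{j<i}|\xi^j-\eta^j|,\tag{4}$$

and the same holds for finite $U_i$. To see this, let $\zeta\in\Xi$ agree with $\xi$ before $i$. Decompose $\eta-\zeta$ conformally, and add to $\zeta$ the terms that have a nonzero component before $i$. The result lies in $\Xi$ and agrees with $\eta$ before $i$. Its $i$th component differs from $\zeta^i$ by at most the right side of (4). Exchanging $\xi$ and $\eta$ completes the argument.

A *priority path* is a continuous piecewise linear map $y:[0,H]\to\Xi$ such that, for every $i$ and all but finitely many $t$,

$$\dot y^i\le-f^i\ \text{ unless } y^i=L_i(y),\qquad \dot y^i\ge-f^i\ \text{ unless } y^i=U_i(y).\tag{5}$$

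Each component thus moves with velocity $-f^i$ as far as the earlier components permit. For one component, this is the play operator of hysteresis theory [12] with a drift.

The path can be constructed component by component. On an interval starting at $s$ on which both ends are affine in $t$, take $y^i(t)$ to be the point between the ends nearest to $y^i(s)-f^i(t-s)$. This satisfies (5). If two solutions have the same earlier components, then $\dot y^i\le-f^i\le\dot{\tilde y}^i$ wherever $y^i>\tilde y^i$, so they cannot separate. Finally, (4) gives $|\dot y^i|\le(1+\chi)^i$ by induction. This proves the following lemma.

**Lemma 4.1.** *Every point of $\Xi$ starts a unique priority path. Its first $i$ components are determined by their starting values and by rule (5) for those components. Along the path, $y^i$, $L_i(y)$ and finite $U_i(y)$ are $V$-Lipschitz in $t$.*

**Lemma 4.2.** *Let $y$ be a priority path on $[0,H]$, let $\xi_0\in\Xi$ satisfy $\|\xi_0-y(0)\|_\infty\le\rho$, and let $0<\beta_k\le\beta$. Put $t_k=\sum_{l<k}\beta_l$ and $\delta=2n^2\chi^2\varepsilon^2$. Then the iterates (3) satisfy*
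$$\|\xi_k-y(t_k)\|_\infty\le V(\rho+2V\beta+\delta H)\qquad\text{whenever }t_k\le H.$$

*Proof.* Put $q=\xi_{k+1}-\xi_k+\beta_kf$. Optimality in (3) means that $\sum_j\varepsilon^{2j}q^jh^j\ge0$ for every feasible direction $h$ at $\xi_{k+1}$.

If $\xi_{k+1}^i>L_i(\xi_{k+1})$, conformal decomposition provides an elementary feasible direction with $h^j=0$ for $j<i$ and $h^i=-1$. Hence

$$q^i\le n\chi\varepsilon^2\|q\|_\infty\quad\text{unless }\xi_{k+1}^i=L_i(\xi_{k+1}).\tag{6}$$

The symmetric statement holds at the upper end. Neither statement requires $\xi_k\in\Xi$.

Now let $h$ be a term in a conformal decomposition of $\xi_{k+1}-\xi_k$. The direction $-h$ is feasible at $\xi_{k+1}$, so $q^jh^j\le0$ for some $j$ with $h^j\ne0$. For this $j$ we have $|h^j|\le|\xi_{k+1}^j-\xi_k^j|\le\beta_k$. Thus $\|h\|_\infty\le\chi\beta_k$ and $\|q\|_\infty\le2n\chi\beta_k$. We obtain

$$
\begin{aligned}
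\xi_{k+1}^i-\xi_k^i&\le(-f^i+\delta)\beta_k&&\text{unless }\xi_{k+1}^i=L_i(\xi_{k+1}),\\
\xi_{k+1}^i-\xi_k^i&\ge(-f^i-\delta)\beta_k&&\text{unless }\xi_{k+1}^i=U_i(\xi_{k+1}).
\end{aligned}\tag{7}
$$

Let $e_i$ be the supremum of $|\xi_k^i-y^i(t_k)|$ over $t_k\le H$. We bound it by induction on $i$. Put
$$E=\chi\sum_{j<i}e_j+\rho+2V\beta,$$
and suppose that $\xi_k^i-y^i(t_k)>E$. Then $k\ge1$, and (4) gives
$$\xi_k^i>L_i(\xi_k),\qquad y^i(t_k)<U_i(y(t_k))-2V\beta.$$
By Lemma 4.1, $y^i<U_i(y)$ throughout $[t_{k-1},t_k]$. By (5) and (7), the difference $\xi^i-y^i$ grew by at most $\delta\beta_{k-1}$ in this step. It follows that $\xi_k^i-y^i(t_k)\le E+\delta t_k$ whenever $t_k\le H$.

The opposite difference is treated in the same way. So $e_i\le E+\delta H$, which yields $e_i\le(1+\chi)^i(\rho+2V\beta+\delta H)$. $\square$

## 5. Problems with two equality constraints

The construction uses a block of six columns that turns one linear motion of the right-hand side into two smaller copies of that motion. The next block receives these copies and doubles them again. Pulse-generating gadgets were used in a different setting by Cominetti, Correa and Olver [13], who obtained dynamic network equilibria with exponentially many phases.

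Define the following vectors in $\mathbb R^2$:

$$
\begin{gathered}
a_1=(7/3,\,200),\quad a_2=(9,-182),\quad a_3=(5,17),\\
a_4=(7,20),\quad a_5=(4,-36),\quad a_6=(9,-19),\\
g=(0,18),\qquad w=2001a_1+2667a_2 .
\end{gathered}
$$

With $T=423799/3$, we have

$$w+tg=\big(28672,\ 18(t-4733)\big),\qquad w+Tg=12288\,a_1.\tag{8}$$

Let $M$ be the nonsingular linear map given by
$$Mg=(9,-1),\qquad Mw=T\,(439,1),$$
and define the remaining columns by $a_{i+6}=Ma_i$ for $i\ge1$. From (8) and the definition of $w$,

$$a_7=\Big(\frac{7T}{192},\,0\Big),\qquad a_8=\frac{T}{2667}\Big(\frac{23427}{64},\,1\Big).\tag{9}$$

The first eight columns have positive first components. In order of strictly increasing slope, they are

$$a_2,\ a_5,\ a_6,\ a_7,\ a_8,\ a_4,\ a_3,\ a_1.\tag{10}$$

By induction, all $a_i$ with $i>2$ lie in the interior of $\operatorname{cone}(a_1,a_2)$, and all $a_i$ with $i>8$ lie in the interior of $\operatorname{cone}(a_7,a_8)$.

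Fix $K\ge1$. Let $\Xi$ have the columns $a_0=-g,\ a_1,\dots,a_{6K+2}$ and the right-hand side $b=w$. Take $f^0=-1$ and $f^i=1$ for $i\ge1$. The first equation bounds every $\xi^i$ with $i\ge1$, and $\xi^0$ ranges over $[0,T]$. Hence all components on $\Xi$ are bounded by an integer $\Gamma$ of polynomial length.

Let $y$ be the priority path from the vertex with $y^1=2001$, $y^2=2667$ and all other components zero. Then $y^0(t)=\min(t,T)$. Put
$$z_j(t)=\sum_{i>6j}a_iy^i(t),\qquad 0\le j\le K.$$
An interval $[\tau,\tau+sT]$ is called a *run of level $j$ and size $s>0$* if
$$z_j(t)=M^j\big(sw+(t-\tau)g\big)$$
on it and $y^i(\tau)=0$ for all $i>6j+2$. In particular, $[0,T]$ is a run of level 0 and size 1.

**Lemma 5.1.** *A run of level $j<K$ and size $s$ contains two disjoint runs of level $j+1$, of sizes $38s/T$ and $64s/T$. On the rest of the run, $y^i=0$ for all $i>6j+8$.*

*Proof.* Rule (5) for $i>6j$ involves the components $i\le6j$ only through $z_j$. It is preserved when $M^{-j}$ is applied to the columns and when time and the variables are divided by $s$. We may therefore assume that $j=0$, $\tau=0$ and $s=1$.

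We use the following observation. Suppose that the remainder $\sum_{l>i}a_ly^l$ lies on a boundary ray of $\operatorname{cone}(a_l:l>i)$, that this ray contains only one of these columns, and that $a_i$ lies beyond the ray in the order of slopes. Decreasing $y^i$ would move the remainder out of the cone, so $y^i=L_i(y)$. Also, the remainder has a unique nonnegative representation. Thus $L_l(y)=U_l(y)$ for all $l>i$, and (5) holds for these components automatically.

We claim that on $[0,4733]$ the components $y^1,\dots,y^6$ and the vector $z_1$ are obtained by linear interpolation in table 1.

Table 1. The priority path within one block.

| $t$ | $y^1$ | $y^2$ | $y^3$ | $y^4$ | $y^5$ | $y^6$ | $z_1$ |
|---:|---:|---:|---:|---:|---:|---:|:---|
| 0 | 2001 | 2667 | 0 | 0 | 0 | 0 | $(0,0)$ |
| 2001 | 0 | 666 | 2668 | 1334 | 0 | 0 | $(0,0)$ |
| 2667 | 0 | 0 | 2002 | 668 | 1998 | 666 | $(0,0)$ |
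| 3333 | 0 | 0 | 1336 | 2 | 1332 | 0 | $(16650,0)$ |
| 3335 | 0 | 0 | 1334 | 0 | 1330 | 0 | $(16682,38)$ |
| 3373 | 0 | 0 | 1296 | 0 | 1292 | 0 | $(17024,0)$ |
| 4665 | 0 | 0 | 4 | 0 | 0 | 68 | $(28040,0)$ |
| 4669 | 0 | 0 | 0 | 0 | 0 | 64 | $(28096,64)$ |
| 4733 | 0 | 0 | 0 | 0 | 0 | 0 | $(28672,0)$ |

Every row satisfies $\sum_{i=1}^6a_iy^i+z_1=w+tg$, and every listed $z_1$ is a nonnegative multiple of $a_7$ or $Mw$. So the interpolation is feasible. Between consecutive rows, each of the six components either has derivative $-1$ or vanishes identically, with three exceptions.

- On $[0,2001]$, $y^3$ and $y^4$ increase. The remainder after index 3 lies on the ray of $a_4$.
- On $[2001,2667]$, $y^5$ and $y^6$ increase. The remainder after index 5 lies on the ray of $a_6$.
- On $[3373,4665]$, $y^6$ increases. The remainder after index 6 lies on the ray of $a_7$.

In each case, (10) and the observation give (5). Lemma 4.1 proves the claim.

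On $[4733,T]$, the point $w+tg$ crosses in turn the cones spanned by
$$(a_7,a_8),\quad(a_8,a_4),\quad(a_4,a_3),\quad(a_3,a_1).$$
In the first cone, $y^1=\dots=y^6=0$ satisfies (5). In each of the other three, represent $w+tg$ by the two spanning columns. The coefficient of the steeper column increases, and the observation applies to that column. All earlier components among $y^1,\dots,y^6$ vanish. Hence (5) holds, and we have found $z_1$ on the whole run.

It remains to determine the later components outside $[3335,3373]$ and $[4669,4733]$. Write $z_1=\alpha a_7+\alpha'a_8$. The upper end for $y^7$ is $\alpha$, and $y^7=\alpha$ forces

$$y^8=\alpha',\qquad y^i=0\quad(i>8).\tag{11}$$

If $z_1$ lies on the ray of $a_7$ or $a_8$, this representation is the only one. Otherwise $z_1$ is on one of three segments that start on the ray of $a_7$, at $t=3333$, $4665$ and $4733$. Its velocities on them are $(16,19)$, $(14,16)$ and $(0,18)$. In (9) we have $23427/64>366$ and $7T/192<5151$. Therefore, on all three segments,
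$$\dot\alpha\le\frac{16-366\cdot16}{5151}<-1.$$
So $y^7=\alpha$ satisfies (5), and by uniqueness (11) holds there too.

Finally, $z_1(3335)=(38/T)Mw$ and $z_1(4669)=(64/T)Mw$. Relation (11) holds at both moments, and $\dot z_1=Mg$ for the following 38 and 64 units of time, respectively. These are the two required runs. $\square$

Starting from $[0,T]$, Lemma 5.1 produces $2^j$ disjoint runs of level $j$. From now on, the word *run* refers only to these. For $t\ge T$, relation (8) forces $y^i=0$ for $i\ge2$. Induction on $j$ then gives

$$y^i(t)=0\quad\text{for } i>6j+2\text{ and } t\text{ outside the runs of level } j.\tag{12}$$

The last component $y^{6K+2}$ equals $2667s$ at the start of a run of level $K$ and size $s$, and it vanishes at the end. It therefore has $2^K$ peaks, each followed by a zero, of height at least
$$\gamma=2667\,(38/T)^K<1.$$

**Theorem 5.2.** *For every $K\ge1$, one can construct, in time polynomial in $K$, rational problems* (P) *with bounded feasible sets and starting points of the following two kinds:*

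*(a) $m=2$, $n=6K+3$, and $x_0$ is a vertex of $X$;*

*(b) $m=3$, $n=6K+4$, and $x_0=0_n$.*

*In both cases, $N\ge2^K$ for every sequence $0<\beta_k\le1$ with $\sum_k\beta_k=\infty$.*

*Proof.* (a) Apply Lemma 4.2 with $\xi_0=y(0)$, $\rho=0$ and $H=T$. Choose rational $\beta,\varepsilon\in(0,1]$ such that

$$V(\rho+3V\beta+\delta H)\le\gamma/3.\tag{13}$$

The numbers $\chi$, $V$ and $\gamma$ have polynomial length, so $\beta$ and $\varepsilon$ can be chosen with polynomial length.

Let $\beta_k\le\beta$ have a divergent sum. For $t\in[0,T]$, take $k$ with $t_k\le t<t_{k+1}$. Then $\|\xi_k-y(t)\|_\infty\le\gamma/3$. The last component of the iterate is thus at least $2\gamma/3$ at the start of each run of level $K$, and at most $\gamma/3$ at its end. It is not monotone between any two of the $2^K$ iterates corresponding to the ends. By Lemma 2.1, their active sets are all different. Multiplying $c$ by $\beta$ changes the restriction on the parameters to $\beta_k\le1$.

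(b) Add a last variable with $f^{6K+3}=0$ and the equation
$$\xi^0+\xi^1-\xi^{6K+3}=2001.$$
Let $\chi$, $V$, $\delta$ and $\Gamma$ now refer to this system. The old path satisfies $y^0+y^1\ge2001$, so it extends to the new feasible set. The intervals $[L_i,U_i]$ can only shrink, and the new variable is determined by the others. Hence the extension is a priority path.

At $t=0$, every component of this path is at its lower end. For $y^1$ this follows from the new equation, and the later components are then uniquely determined.

Start (3) at zero. By (6), for every $i$,
$$0\le\xi_1^i-L_i(\xi_1)\le\rho_0:=\beta+n\chi\varepsilon^2(\Gamma+1).$$
Inequality (4) and induction on $i$ give $\|\xi_1-y(0)\|_\infty\le V\rho_0$. Choose $\beta$ and $\varepsilon$ to satisfy (13) with $\rho=V\rho_0$. The argument of (a), applied to the component $6K+2$ and the process starting at $\xi_1$, completes the proof. $\square$

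Since always $N\le2^n$, the worst case for two equations is $2^{\Theta(n)}$. Some upper restriction on the parameters is necessary, because one iteration with a sufficiently large parameter solves the problem [1, 2]. The value 1 can be replaced by any prescribed positive number by rescaling $c$.

Theorem 5.2(a) also covers steepest feasible descent in the Euclidean norm of $\mathbb R^n$, which moves from $x_k$ along $v_k$ as far as feasibility allows. The vector $-c-v_k$ is normal to $X$ at $x_k$ and orthogonal to $v_k$, so it is normal to $X$ along the whole step. After subdivision, the steps are therefore iterations of (1) with $\beta_k\le1$. After termination we may continue with $\beta_k=1$. The $2^K$ peaks show that this method needs at least $2^K$ steps on a polytope with $O(K^2)$ vertices.

## 6. Finding the limit point of the process

The projection of $x_0$ onto $X_*$ solves a convex quadratic programme and can be found in polynomial time [14]. Theorem 5.2 leaves open whether the solution selected by process (1) can also be found quickly, without following the active sets. Unless $\mathrm P=\mathrm{NP}$, it cannot, even with four equations.

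**Theorem 6.1.** *Given a solvable rational problem* (P) *with $m=4$, a rational point $x_0\in X$ and an index $i$, let $x_*$ be the point at which process (1) with $\beta_k\equiv1$ stops. It is NP-hard to distinguish the case $x_*^i\le1$ from the case $x_*^i\ge2$.*

*Proof.* We reduce from the NP-complete subset sum problem [15]: given positive integers $h_0,h_1,\dots,h_r$, decide whether some subset of $h_1,\dots,h_r$ has sum $h_0$.

Take the two-equation system of section 5 with $K=2r+1$. Let $\nu_j(\xi)$ be the first component of
$$\frac{T^j}{28672}\,M^{-j}\sum_{i>6j}a_i\xi^i .$$
By (8), this linear function equals $T^js$ throughout a run of level $j$ and size $s$. On a run of level $2r$, the values $\nu_0=1,\nu_1,\dots,\nu_{2r}$ are therefore constant, and $\nu_j/\nu_{j-1}\in\{38,64\}$. Every sequence of such ratios occurs on some run.

Put $R=38\cdot64$ and define the affine functions
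$$\ell_i=\nu_{2i}-R^i\quad(1\le i\le r),\qquad
\ell_0=R^r\Big[\sum_{i=1}^rh_i\big(R^{1-i}\nu_{2i-1}-38\big)-26h_0\Big].$$
They take integer values on the runs of level $2r$. The functions $\ell_1,\dots,\ell_r$ all vanish exactly when, for each $i$, the ratios with indices $2i-1$ and $2i$ are 38 and 64 in some order. In that case $R^{1-i}\nu_{2i-1}-38$ equals 0 or 26 according to the order. Hence all of $\ell_0,\dots,\ell_r$ vanish on some run of level $2r$ if and only if the subset sum instance has a solution.

Since $\nu_j\le64^j$, we can compute an integer $Q$ of polynomial length that exceeds every $|\ell_i|$ on these runs. Put $\ell=\sum_{i=0}^rQ^i\ell_i$. On these runs $\ell$ is an integer, and it vanishes only if every $\ell_i$ does. Consider
$$\varphi(t)=\big(y^{6K+2}(t)-\Gamma|\ell(y(t))|\big)_+ .$$
By (12), $y^{6K+2}$ vanishes outside the runs of level $2r$. If the instance has no solution, then $\varphi\equiv0$. If it has one, then a run on which $\ell=0$ contains a peak of $y^{6K+2}$, and $\max\varphi\ge\gamma$.

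Two more equations record this maximum. By Lemma 4.1, we can compute a positive integer Lipschitz constant $\Lambda$ of $\ell(y(t))$ of polynomial length. Append nonnegative variables $\zeta_1,\zeta_2,\eta_1,\eta_2$, in this order, with $f$-components $1,0,0,0$, and the equations
$$\zeta_1-\zeta_2=\ell(\xi)/\Lambda,\qquad
\eta_1-\eta_2=\xi^{6K+2}-\Gamma\Lambda(\zeta_1+\zeta_2).$$
They do not restrict the old variables, so the old components of the priority path are unchanged. The resulting LP is solvable, since the old variables are bounded and the new costs are nonnegative.

Start each new variable at its lower end. The lower end of $\zeta_1$ is $(\ell/\Lambda)_+$, whose derivative is at least $-1$. By (5), $\zeta_1$ stays at this end, and so $\zeta_1+\zeta_2=|\ell|/\Lambda$. The interval for $\eta_1$ is then $[\varphi(t),\infty)$, and (5) gives
$$\eta_1(t)=\max_{s\le t}\varphi(s).$$

Apply Lemma 4.2 to the extended system with $H=3T$, $\rho=0$ and $\beta_k\equiv\beta$. Choose $\beta$ and $\varepsilon$ of polynomial length so that (13) holds. In particular, $\beta\le1$ and $\delta\le1/2$.

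We check that the process stops before time $3T$. By (7), $\xi^0$ increases by at least $\beta/2$ in every step that does not end at $\xi^0=T$. Hence $\xi_k^0=T$ whenever $t_k\ge2T$. By (8), all the old variables are then fixed. At the first such iterate, $\zeta_1$ is within $\gamma/3<1$ of its lower end. By (7), it is at this end whenever $t_k\ge2T+3$, which also fixes $\zeta_2$. After that, the previous values of $\eta_1$ and $\eta_2$ remain feasible. Their costs are zero, so (3) leaves them unchanged.

The final value of $\eta_1$ is therefore within $\gamma/3$ of $\max\varphi$. It is at most $\gamma/3$ if the instance has no solution, and at least $2\gamma/3$ otherwise. Let $i$ be the index of $\eta_1$. Multiply $c$ by $\beta$ to make the parameter equal to 1. Then multiply $b$, $c$ and $x_0$ by $3/(\gamma\varepsilon^i)$, which multiplies all iterates by the same factor. The two cases become $x_*^i\le1$ and $x_*^i\ge2$. $\square$

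The reduction uses large numbers, so it proves NP-hardness in the weak sense. We do not know whether Theorem 6.1 holds for $m=2$ or $m=3$, or whether Theorem 5.2(b) holds with two equations.
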